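# The Precision Threshold for Learning Tanh Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tanh network with $P$ parameters is determined by $2P+1$ exact point values. Grohs and Trödler (2026) showed that uniform recovery from rounded values can nevertheless require exponentially many samples. We determine, up to a logarithm in the exponent, the precision at which one regime gives way to the other. For networks of fixed width, depth $L$ and weight bound $c$, with layer gain above one, the threshold is $c\exp(L^{1+o(1)})$ bits per sample. With at most $c\,2^{\gamma L}$ bits, every adaptive randomized algorithm still needs exponentially many samples. With $c\,2^{O(L\log L)}$ bits, $2P+1$ random samples recover every network in the class, degenerate ones included. The lower bound uses bumps built from a superattracting fixed point. The upper bound uses a Remez-type inequality whose exponent does not depend on the weights.

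## 1 Introduction

Neural networks approximate many function classes efficiently, but a learning algorithm sees only finitely many values of its target. Even when the target is itself a small network, the number of values needed for a uniform error guarantee can be enormous. For ReLU networks this was proved by Berner, Grohs and Voigtlaender [3]; see also [14]. Their argument hides a compactly supported bump between the sampling points, and it applies to exact samples.

Tanh networks are analytic, so no such bump exists. By a theorem of Sontag [18], or by the finite witness theorem [1], almost every set of $2P+1$ points separates all functions realized by an architecture with $P$ parameters. Grohs and Trödler [12] showed that rounding restores the hardness. They constructed bumps whose tails lie below the machine precision, and deduced that exponentially many samples are needed.

The sample complexity of one and the same class thus falls from exponential to linear as the precision grows. This leads to the question we study: *how many bits per sample are needed to learn tanh networks from few samples?*

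The answer decides how the lower bound of [12] should be read. For fixed width and weight bound, the tails constructed there have size $e^{-\Theta(L)}$, so that bound applies only to samples with $O(L)$ bits. It leaves open that multiprecision arithmetic of modest cost removes the obstruction. The later work [13] proves Lipschitz stability from $2P+1$ samples on compact sets of regular parameters. Its constants come from compactness, and it gives no bound on the precision.

We show that the required number of bits is exponential in the depth, and that exponentially many bits suffice.

**Theorem 1 (Simplified main result).** *Fix $d\in\mathbb N$, $B\ge 2d$, $q\in[1,\infty]$ and $a>1$. There are constants $\gamma,\varepsilon_0,C_0>0$ with the following property. Consider the tanh networks on $[0,1]^d$ of width $B$ and depth $L\ge C_0$, with coefficients bounded by $c$ in $\ell^q$ norm, where $\tilde c:=B^{1-2/q}c\ge a$. Let the samples be rounded to $b$ bits.*

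1. *If $b\le c\,2^{\gamma L}$, then every adaptive randomized algorithm with worst-case expected uniform error at most $\varepsilon_0$ needs more than $\tilde c^{\,dL/3}$ samples.*
2. *If $\varepsilon\in(0,1)$ and $b\ge 2^{C_0L\ln L}\,(c+\ln(1/\varepsilon))$, then $2P+1=O(L)$ fixed sampling points suffice to recover every such network with uniform error at most $\varepsilon$.*

The full statement is Theorem 2. For any polynomial sampling budget of at least $2P+1$, the number of bits needed for a small fixed accuracy therefore lies between $c\,2^{\Omega(L)}$ and $c\,2^{O(L\log L)}$. In particular, no algorithm that reads a subexponential total number of bits learns the class uniformly.

The effect is visible at moderate depth. The example in [12] has $q=\infty$, $c=2$, $d=15$, $B=45$ and $L=12$, and shows that $10^{71}$ samples with $69$ decimal digits do not give uniform error below $0.49$. In this class, one further layer can apply the map
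$$z\mapsto 30\tanh z-15\tanh 2z=\frac{30\tanh^3z}{1+\tanh^2z}$$
to half the output of their bump. This map is at least $1$ for $z\ge0.99$ and at most $30|z|^3$ in modulus. After $k$ such layers the tails are below $10^{-68\cdot3^k}$. At depth $32$, the same $10^{71}$ samples are therefore insufficient even if each has $2\cdot10^{11}$ correct digits. Spending the twenty extra layers on the sharpening step of [12] gives about $1600$ digits.

The upper bound is the harder half. One must show that a difference of two networks which is tiny on a set of positive measure is small everywhere. Analyticity alone is too weak for this. The networks extend only to complex neighbourhoods of width $e^{-O(L)}$, and the three-circles theorem loses a constant fraction of the bits at each of exponentially many steps.

We instead view the neurons along a line segment as a trajectory of a polynomial vector field, and show that this field almost preserves a suitable set of states with small output. The resulting Theorem 10 is a stable form of Gabrielov's multiplicity estimate [11], which bounds the order of vanishing of a polynomial along a trajectory; see [4] for the refinement by Binyamini.

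The closest earlier estimates do not give Theorem 1. The uniform bounds of Novikov and Yakovenko [17] and Binyamini [5] involve iterated exponentials of the dimension. Binyamini and Salant [6] obtain sharp estimates in degree and height for a fixed vector field, without tracking the dimension. Khovanskii's bounds [16] contain a factor $2^{\Theta(N^2)}$ for $N$ neurons, whereas matching the lower bound requires $2^{N^{1+o(1)}}$.

## 2 Preliminaries

We use the setting of [3, 12].

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The $\ell^q$ norm of a matrix is taken entrywise. For a polynomial $w$ in one variable, $\|w\|$ is the Euclidean norm of its coefficient vector, and $\langle\cdot,\cdot\rangle$ is the associated inner product. The letters $C,C'$ denote absolute constants that may change between occurrences.

Put $\sigma_a(t)=\tanh(at)$, and let $\sigma_a^n$ be its $n$-fold iterate. For $a>1$ this map has a unique positive fixed point $x_\star$, and $\sigma_a^n(t)\to\operatorname{sign}(t)\,x_\star$ [12, Section 4.1]. By monotonicity, the convergence is uniform on compact sets that avoid $0$.

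### 2.2 Adaptive randomized algorithms

Let $Q:\mathbb R\to\mathbb R$ be a precision map. A deterministic method with $m$ samples chooses $x_1,\dots,x_m\in[0,1]^d$ successively and observes $Q(u(x_i))$. Each point may depend on the earlier observations, and the output $A(u)$ is a function of all the observations.

A randomized method is a measurable random choice of a deterministic method with $\mathbf m$ samples, where $\mathbb E\,\mathbf m\le m$. The optimal error on a class $U$ is
$$\operatorname{err}^{MC}_{m,Q}(U,L^p)=\inf_A\,\sup_{u\in U}\,\mathbb E\,\|u-A(u)\|_{L^p([0,1]^d)}.$$

### 2.3 Quantization map

A *quantizer of precision $\varepsilon_p$* is any map $Q$ that vanishes on $[-\varepsilon_p,\varepsilon_p]$. *Rounding to $b$ bits* is the map $Q_b$ that rounds to the nearest multiple of $2^{1-b}$, with ties broken towards zero. It is a quantizer of precision $2^{-b}$, and $|Q_b(t)-t|\le2^{-b}$.

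### 2.4 Neural network classes

A network of width $B$ and depth $L\ge2$ computes
$$y_0=x,\qquad y_\ell=\tanh(W_\ell y_{\ell-1}+\mathbf b_\ell)\in\mathbb R^B\quad(1\le\ell<L),\qquad u(x)=W_Ly_{L-1}+\mathbf b_L\in\mathbb R.$$
The class $\mathcal H=\mathcal H^q_{(d,B,\dots,B,1),c}$ consists of these functions on $[0,1]^d$, with all $\|W_\ell\|_{\ell^q},\|\mathbf b_\ell\|_{\ell^q}\le c$. In particular, every coefficient has modulus at most $c$.

| Symbol | Meaning |
|---|---|
| $N=B(L-1)$ | number of hidden neurons |
| $P\le4N(d+N)$ | number of weights and biases |
| $\tilde c=B^{1-2/q}c$ | layer gain, satisfying $\tilde c/B\le c\le B\tilde c$ |
| $c_+$ | $\max\{1,c\}$ |

## 3 Main result

In the lower bound, $j$ layers shrink the bump and $O(k)$ layers suppress its tails. The upper bound holds for every architecture and weight bound.

**Theorem 2 (Main result).** *Let $d,B\in\mathbb N$, $L\ge2$, $p,q\in[1,\infty]$ and $c>0$.*

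**(i)** *Suppose that $B\ge2$ and $\tilde c\ge a>1$. There is an integer $C_1=C_1(B,a)$ with the following property. Let $s,j,k\in\mathbb N$ satisfy $s\le\min\{d,B/2\}$ and $j+C_1(k+1)\le L$. Then, for every quantizer $Q$ of precision*
$$\varepsilon_p\ge\exp(-\tilde c\,2^k)$$
*and every $m\in\mathbb N$ with $m\le\tilde c^{\,sj/2}/C_1$,*
$$\operatorname{err}^{MC}_{m,Q}(\mathcal H,L^p)\ge\frac{c}{C_1}\,m^{-1/p}.$$

**(ii)** *There is an exponent $R\le(2N)^{CN}$, depending only on $N$, with the following property. Let $\beta\in(0,1)$, and draw $x_1,\dots,x_{2P+1}$ independently and uniformly from $[0,1]^d$. With probability at least $1-\beta$, simultaneously for all $u,v\in\mathcal H$,*
$$\|u-v\|_{L^\infty}\le\exp\!\Big((2N)^{CN}\big(cd+d^2+\ln\tfrac1\beta\big)\Big)\,\max_i|u(x_i)-v(x_i)|^{1/R}.\tag{1}$$
*Consequently, a deterministic nonadaptive method using $2P+1$ samples under $Q_b$ has uniform error at most $\varepsilon\in(0,1)$ on $\mathcal H$ whenever*
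$$b\ge(2N)^{C'N}\big(cd+d^2+\ln\tfrac1\varepsilon\big).$$

*Sketch of proof.* For (i), we compose a localized bump with $k$ copies of a map that squares small inputs and keeps large inputs large. The packing argument of [3, 12] then applies.

For (ii), restrict $u-v$ to a segment, and let $E$ measure the size of its first $K$ derivatives as a function of the neuron values. The main step finds a small level $r$ on which $|\nabla E|$ is very large compared with $r$. A tiny correction of the dynamics then keeps the state in $\{E<r\}$, so smallness persists along the whole segment.

To find this level, we show that an almost critical point of $E$ produces an almost critical point of a polynomial *whose degree is independent of $K$*. The almost critical values of that polynomial are too sparse to fill the available range once $K$ is large. A counting argument reduces the number of samples to $2P+1$. The complete proof is in Subsection 4.5. ∎

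**Remark 3 (Sharpness).** For fixed width, the two bounds on $b$ are both linear in $c$, and their exponents differ by a factor $O(\log L)$. Taking $B=2$ and $s=1$ shows that the worst case over architectures with $N$ neurons is likewise $\exp(N^{1+o(1)})$ bits, for fixed $d$, $q\ge2$ and $c>1$. We do not remove the logarithm, and we do not determine the dependence on the width at fixed depth. Both bounds concern information and say nothing about the running time of the reconstruction.

**Remark 4 (Other error models).** Inequality (1) covers arbitrary perturbations of the samples. Part (i) remains true for any $Q$ that is constant on some interval $[t-\varepsilon_p,t+\varepsilon_p]$ with $|t|\le c$, since $t$ can be used as the output bias. This shift, suggested in [12], covers floating-point formats with unbounded exponent range.

Subsection 4.1 constructs the bumps. Subsection 4.2 contains two lemmas on polynomials, which we apply to vector fields in Subsection 4.3 and to networks in Subsection 4.4.

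## 4 Auxiliary results and proofs

### 4.1 Bumps with doubly exponentially small tails

In this subsection $B\ge2$ and $\tilde c\ge a>1$, and all constants depend only on $B$ and $a$. Put $\kappa=1/(2B^3)$. Since $c>1/B$, the following layers satisfy the norm constraint.

- A *small layer* has at most $B^2$ nonzero weights, and all its weights and biases have modulus at most $2\kappa$.
- A *gain layer* has zero bias and all weights equal to $a'/B$, where $0<a'\le\tilde c$.

We say that a layer *carries* $t$ if all its neurons output $t$. A gain layer turns a carried value $t$ into $\sigma_{a'}(t)$.

Second differences of tanh are a standard way to imitate a square [9]. We use
$$\omega(t)=2\tanh\kappa-\tanh(\kappa+\kappa t)-\tanh(\kappa-\kappa t)=2\tanh\kappa-\frac{2\sinh2\kappa}{\cosh2\kappa+\cosh2\kappa t}.$$
This function is even and strictly increasing in $|t|$, with $\omega(0)=0$, $\omega''(0)>0$ and $|\omega''|\le2$. Hence $\omega(t)\le t^2$ on $\mathbb R$, and $\omega(t)\ge\vartheta t^2$ on $[-1,1]$ for some $\vartheta>0$.

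**Lemma 5 (Superattracting block).** *There are a constant $A>1$ and a map $\psi:\mathbb R\to[0,1)$, realized by two small layers and a constant number of gain layers, whose iterates satisfy*
$$\psi^k(t)\le(A|t|)^{2^k}\quad(t\in\mathbb R),\qquad\psi^k(t)\ge x_\star/2\quad(t\ge x_\star/2).$$

*Proof.* Put $\psi(t)=\sigma_a^{n_0}\big(\tanh(\kappa\,\omega(t)/2)\big)$, with $n_0\ge1$ so large that $\psi(x_\star/2)\ge x_\star/2$. Monotonicity gives the second claim. With $A=a^{n_0}$ we have $A\psi(t)\le(At)^2$, and induction gives the first. ∎

**Theorem 6 (Construction of bump networks).** *There are constants $C_2,\alpha>0$ with the following property. Let $s\le\min\{d,B/2\}$, $j+C_2(k+1)\le L$, $z\in[0,1]^s$ and $\tilde c^{-j/2}\le r\le1$. Write $\varrho(x)=r^{-1}\max_{i\le s}|x_i-z_i|$. Then some $\Phi_z\in\mathcal H$ satisfies*
$$\Phi_z(x)\ge\frac{c\,x_\star}{2}\quad\text{if }\varrho(x)\le\alpha,\qquad|\Phi_z(x)|\le\exp(-\tilde c\,2^k)\quad\text{if }\varrho(x)\ge1.$$

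*Proof.* **Step 1: Localization.** This step follows the idea of [12]. Two small layers produce the carried value
$$t_0=\tanh\Big(\frac{\kappa}{2s}\,\tilde c^{-j}r^{-2}\sum_{i\le s}\omega(x_i-z_i)\Big).$$
It satisfies $\vartheta_1\varrho^2\le\tilde c^{\,j}t_0\le\varrho^2$ for a constant $\vartheta_1>0$. Next, $j$ gain layers produce $t_1=\sigma_{\tilde c}^j(t_0)\le\varrho^2$.

For $t>0$ we have $\tanh^{-2}t=1+\sinh^{-2}t\le1+t^{-2}$. Iterating this gives, when $t_0>0$,
$$t_1^{-2}\le(\tilde c^{\,j}t_0)^{-2}+\frac{a^2}{a^2-1}.$$
Thus there is a constant $\theta\in(0,1/3)$ such that $t_1\ge3\theta$ on the *outer region* $\varrho\ge1$. Put $\alpha=\sqrt\theta$. On the *inner region* $\varrho\le\alpha$ we have $t_1\le\theta$.

A small layer now produces $t_2=\tanh(\kappa(2\theta-t_1))$. With $\theta'=\tanh(\kappa\theta)$, we have $t_2\ge\theta'$ on the inner region and $t_2\le-\theta'$ on the outer region.

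**Step 2: Saturation.** We construct $w$ such that
$$w\ge x_\star/2\ \text{ on the inner region},\qquad A|w|\le e^{-\theta'\tilde c}\ \text{ on the outer region}.\tag{2}$$
If $e^{\theta'\tilde c}\ge A$, take $w=(1+\sigma_{\tilde c}(t_2))/2$, which is at most $e^{-2\theta'\tilde c}$ on the outer region. Otherwise take $w=(x_\star+\sigma_a^{n_1}(t_2))/2$, with a constant $n_1$ such that $|w|\le A^{-2}$ for $t_2\in[-1,-\theta']$. In both cases (2) holds. The affine map defining $w$ can be absorbed into the first layer of $\psi$, which remains small.

**Step 3: Squaring.** Choose $k_0\in\mathbb N$ with $\theta'2^{k_0}\ge B+1$, and put $\Phi_z=c\,\psi^{k+k_0}(w)$, using the output weights $(c,0,\dots,0)$. Lemma 5 gives the claim on the inner region. Since $c\le e^{B\tilde c}$, on the outer region it gives
$$0\le\Phi_z\le c\exp(-(B+1)\tilde c\,2^k)\le\exp(-\tilde c\,2^k).$$
The depth is at most $j+C_2(k+1)$. If it is smaller than $L$, we increase $j$, which preserves the hypothesis on $r$. ∎

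### 4.2 Two lemmas on polynomials

The *logarithmic measure* of $\Sigma\subset(0,\infty)$ is $\int_\Sigma dr/r$. The first lemma is a version of the Łojasiewicz gradient inequality that is uniform in the coefficients. The reduction to an algebraic curve is in the spirit of D'Acunto and Kurdyka [8].

We use two classical facts.

- *Bézout's inequality* [10]. The degrees of the irreducible components of a complex variety defined by $k$ equations of degree at most $\Delta$ sum to at most $\Delta^k$.
- *Remez's inequality* [7]. If $w$ is a polynomial of degree at most $D$ and $Y\subset[-1,1]$ has measure $\mu>0$, then $\sup_{[-1,1]}|w|\le(8/\mu)^D\sup_Y|w|$. Complex coefficients are allowed, by passing to $\operatorname{Re}(e^{i\phi}w)$.

**Lemma 7 (Almost critical values are sparse).** *Let $F$ be a real polynomial of degree at most $\Delta$ in $k$ variables, where $k,\Delta\ge1$, and let $\Omega\ge3$. Let $\Sigma$ be the set of $r>0$ for which some $z\in\mathbb R^k$ satisfies*
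$$|z|<1,\qquad r/\Omega<F(z)<\Omega r,\qquad|\nabla F(z)|<\Omega r.\tag{3}$$
*Then $\Sigma$ has logarithmic measure at most $(6\Delta)^{Ck}\ln\Omega$.*

*Proof.* **Step 1: Reduction to a curve.** Let $V$ be the open set of pairs $(r,z)$ satisfying (3). The polynomial
$$G=(1-|z|^2)(\Omega F-r)(\Omega r-F)(\Omega^2r^2-|\nabla F|^2)$$
has degree at most $6\Delta$. It is positive on $V$ and vanishes on the boundary of each fibre $V_r$.

By Sard's theorem, the map $\nabla_z\ln G:V\to\mathbb R^k$ has a regular value $v$. Its preimage $\Gamma$ is a smooth one-dimensional manifold. For $r\in\Sigma$, the function $Ge^{-v\cdot z}$ attains its maximum on the bounded set $\overline{V_r}$ at a point of $V_r$. Hence $\Gamma$ projects onto $\Sigma$.

Adjoin the coordinate $z_0=F(z)/(\Omega r)\in(\Omega^{-2},1)$. Then $\Gamma$ satisfies the $k+1$ equations
$$\nabla_zG=Gv,\qquad\Omega rz_0=F(z),$$
whose Jacobian has rank $k+1$ along $\Gamma$. So $\Gamma$ lies in the union of the one-dimensional components of their complex zero set. This is a curve of degree at most $D=(6\Delta)^{k+1}$.

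Differentiating the last equation gives $z_0\,dr/r=\nabla F\cdot dz/(\Omega r)-dz_0$. Therefore, on $\Gamma$,
$$\frac{|dr|}{r}\le\Omega^2\sum_{i=0}^k|dz_i|.\tag{4}$$

**Step 2: The coordinates have small range at most scales.** Projecting the curve to the $(r,z_i)$-plane gives, for each $0\le i\le k$, a nonzero polynomial of degree at most $D$ with
$$\sum_{j=0}^Dr^jR_{ij}(z_i)=0\quad\text{on }\Gamma.\tag{5}$$
Put $M_{ij}=\sup_{[-1,1]}|R_{ij}|$ and $H=\ln D+2D\ln\Omega$. Call $r$ *exceptional* if, for some $i$ and $j\ne j'$, the numbers $r^jM_{ij}$ and $r^{j'}M_{ij'}$ are nonzero and within a factor $e^H$ of each other. Each such pair accounts for logarithmic measure at most $2H$. So the exceptional set has logarithmic measure at most $(k+1)(D+1)^2H$.

Let $\Gamma'$ be the open part of $\Gamma$ where $r$ is not exceptional. At a point of $\Gamma'$, let $j$ maximize $r^jM_{ij}$. Then $M_{ij}>0$, and (5) gives
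$$|R_{ij}(z_i)|\le De^{-H}M_{ij}=\Omega^{-2D}M_{ij}.$$
By Remez's inequality, the values of $z_i$ on $\Gamma'$ lie in a set of measure at most $8(D+1)\Omega^{-2}$.

**Step 3: Integration.** All but finitely many values of $z_i$ are taken at most $D$ times on the curve. By the area formula, $\int_{\Gamma'}|dz_i|\le8D(D+1)\Omega^{-2}$. By (4), the nonexceptional part of $\Sigma$ has logarithmic measure at most $8(k+1)D(D+1)$. Adding the exceptional part proves the lemma. ∎

The second lemma recovers the elements of a low-dimensional space of polynomials from a few derivatives at one point. The number of derivatives does not depend on the degree.

**Lemma 8 (Short jets).** *Let $n\ge1$ and $K\ge n+1$. Let $U$ be a space of real polynomials of degree at most $K$ with $\dim U\le n+1$. There is $\tau\in[0,1/2]$ such that*
$$\|w\|\le K^{CK}\max_{0\le j\le n}\frac{|w^{(j)}(\tau)|}{j!}\qquad\text{for all }w\in U.$$

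*Proof.* Let $w_1,\dots,w_m$ be a basis, let $\mathcal W_j$ be the Wronskian of $w_1,\dots,w_j$, and put $\mathcal W_0=1$. Each $\mathcal W_j$ is a nonzero polynomial of degree at most $jK$, so together they have at most $K^3$ complex zeros. Put $\rho=1/(10K^3)$, and choose $\tau\in[0,1/2]$ at distance at least $2\rho$ from all these zeros. On the disc $|t-\tau|\le\rho$, the functions
$$a_j=\mathcal W_j'/\mathcal W_j-\mathcal W_{j-1}'/\mathcal W_{j-1}$$
are holomorphic and bounded by $2mK/\rho\le20K^5$.

For $w\in U$ put $v_0=w$ and $v_j=v_{j-1}'-a_jv_{j-1}$. By the classical Frobenius factorization, $v_j$ is the Wronskian of $w_1,\dots,w_j,w$ divided by $\mathcal W_j$. In particular, $v_m=0$.

Suppose that $|w^{(j)}(\tau)|\le j!$ for $j\le n$. For $j<m$, the value $v_j(\tau)$ is unchanged if $w$ is replaced by its Taylor polynomial of degree $n$ at $\tau$. That polynomial is bounded by $2$ on the disc. Cauchy's estimates on discs whose radii decrease in steps of $\rho/m$ give
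$$|v_j(\tau)|\le2(m/\rho+20K^5)^j\le2(30K^5)^K.$$

The vector $(v_0,\dots,v_{m-1})$ solves the linear system $v_{j-1}'=a_jv_{j-1}+v_j$. Gronwall's inequality along radii gives $|w|\le2e(30K^5)^K$ on the disc of radius $1/(21K^5)$ about $\tau$. By Cauchy's estimates, all Taylor coefficients of $w$ at $\tau$ are at most $K^{CK}$. Expanding at $0$ costs a further factor of at most $2^{K+1}$. ∎

### 4.3 Propagation of smallness along trajectories

Let $\xi$ be a real polynomial vector field on $\mathbb R^n$ and $h$ a real polynomial, both of degree at most $\Delta\ge1$. Assume that
$$|\xi(y)|_\infty\le1\quad\text{and}\quad|h(y)|\le1\qquad\text{for all }y\in\mathbb C^n\text{ with }|y|_\infty\le5.\tag{6}$$
Let $\varphi_t$ be the flow of $\xi$. Regard $\xi$ as a derivation and put $h_k=\xi^kh/k!$, a polynomial of degree at most $(k+1)\Delta$. For complex $|y|_\infty\le3$ and $|t|\le1$, the function
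$$h(\varphi_t(y))=\sum_{k\ge0}h_k(y)\,t^k$$
is holomorphic and bounded by $1$. Cauchy's estimates give
$$|h_k|\le1\quad\text{and}\quad|\partial_ih_k|\le1\qquad\text{on }X=[-2,2]^n.\tag{7}$$
They also show that $\xi$ and $h$ are $1$-Lipschitz on $[-4,4]^n$ in the maximum norm.

**Definition 9 (Sensitivity).** Let $\Lambda\ge1$. A trajectory $y:[0,T]\to[-1,1]^n$ of $\xi$ has *sensitivity at most $\Lambda$* if the following holds for all $0<\epsilon\le1/(2\Lambda)$ and $T'\le T$. Every $C^1$ curve $\tilde y$ on $[0,T']$ with $\tilde y(0)=y(0)$ and $|\tilde y'-\xi(\tilde y)|_\infty\le\epsilon$ satisfies $|\tilde y-y|_\infty\le\Lambda\epsilon$.

**Theorem 10 (Stable multiplicity estimate).** *There is an integer $K=K(n,\Delta)\le(2n\Delta)^{Cn}$ such that, under (6), every trajectory of sensitivity at most $\Lambda$ satisfies*
$$|h(y(T))|\le\Lambda K^{CK}\Big(\max_{0\le k\le K}|h_k(y(0))|\Big)^{1/K}.$$

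*Proof.* Apply Lemma 7 with $2n+1$ variables and degree $(n+1)\Delta+1$. Its bound is at most $D_0\ln\Omega$ for an integer $D_0$ with $n\le D_0\le(2n\Delta)^{Cn}$. Set $K=5D_0+3$, and let $\Theta=K^{CK}$ be the constant of Lemma 8.

Put $\rho_0=K^{-C'K}/\Lambda$, with $C'$ large enough for the inequalities below. Fix $0<\rho\le\rho_0$. For $z\in\mathbb R^n$ define
$$w_z(t)=\sum_{k=0}^Kh_k(z)\rho^kt^k,\qquad E(z)=\|w_z\|.$$
Note that $E^2$ is a polynomial.

**Step 1: A steep level.** We claim that there is $r\in[\rho^{K-1},\rho]$ with
$$|\nabla E|>\rho^{-3}r\qquad\text{on }X\cap\{E=r\}.\tag{8}$$
Consider the polynomial
$$F(z,\lambda)=\sum_{j=0}^n\lambda_j\rho^jh_j(z).$$
It has $2n+1$ variables and degree at most $(n+1)\Delta+1$. Suppose that (8) fails for some $r\in[\rho^{K-1},\rho]$ at a point $z_*\in X$. We show that $r$ is then an almost critical value of $F$.

Let $U$ be spanned by $w_{z_*}$ and the $n$ polynomials $\partial_{z_i}w_z|_{z=z_*}$, and take $\tau$ from Lemma 8. The functional $w\mapsto\langle w_{z_*},w\rangle/r$ has norm one. By Lemma 8 and the Hahn–Banach theorem, there is $\lambda\in\mathbb R^{n+1}$ with $\sum_j|\lambda_j|\le\Theta$ and
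$$\frac{\langle w_{z_*},w\rangle}{r}=\sum_{j=0}^n\lambda_j\frac{w^{(j)}(\tau)}{j!}\qquad(w\in U).$$
Consequently, the function $z\mapsto\sum_j\lambda_jw_z^{(j)}(\tau)/j!$ has value $r$ and gradient $\nabla E(z_*)$ at $z_*$.

Differentiating $h(\varphi_{\rho t}(z))$ $j$ times at $t=\tau$ gives
$$\rho^jh_j(\varphi_{\rho\tau}(z))=\frac{w_z^{(j)}(\tau)}{j!}+\sum_{k>K}\binom kj\tau^{k-j}\rho^kh_k(z).\tag{9}$$
By (7), the last sum and each of its first partial derivatives are bounded on $X$ by
$$\sum_{k>K}(2\rho)^k\le2^{K+2}\rho^{K+1}\le\rho r/\Theta.$$
So at $z_*$ the function $z\mapsto F(\varphi_{\rho\tau}(z),\lambda)$ has value in $(r/2,2r)$ and gradient of norm at most $2\rho^{-3}r$.

Put $z'=\varphi_{\rho\tau}(z_*)\in[-3,3]^n$. The inverse of $D\varphi_{\rho\tau}(z_*)$ has norm at most $e^\rho\le2$ with respect to the maximum norm, hence Euclidean operator norm at most $2\sqrt n$. Also, (9) gives $|\partial_{\lambda_j}F(z',\lambda)|\le2^{K+2}r$. Therefore
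$$\frac r2<F(z',\lambda)<2r,\qquad|\nabla F(z',\lambda)|\le4\sqrt n\,\rho^{-3}r+\sqrt{n+1}\,2^{K+2}r<\rho^{-4}r,$$
and $|(z',\lambda)|\le3\sqrt n+\Theta<1/\rho$.

Thus $r$ belongs to the set $\Sigma$ of Lemma 7 for the polynomial $F(\cdot/\rho)$ and $\Omega=\rho^{-5}$. This polynomial does not depend on $r$, $z_*$ or $\tau$. The set $\Sigma$ has logarithmic measure at most $5D_0\ln(1/\rho)$, whereas $[\rho^{K-1},\rho]$ has logarithmic measure $(5D_0+1)\ln(1/\rho)$. This proves the claim.

**Step 2: Correcting the vector field.** Fix $r$ as in (8). From $\xi h_k=(k+1)h_{k+1}$ we obtain
$$\xi w_z=\rho^{-1}w_z'+(K+1)\rho^Kh_{K+1}(z)\,t^K.$$
Since $\|w_z'\|\le K\|w_z\|$, on $X\cap\{E=r\}$ we have
$$|\xi E|\le\|\xi w_z\|\le Kr/\rho+(K+1)\rho^K\le\rho^{-2}r.$$
Define the smooth vector field
$$\tilde\xi=\xi-2\rho\,\frac{\nabla(E^2)}{\sqrt{|\nabla(E^2)|^2+r^4}}.$$
Then $|\tilde\xi-\xi|_\infty\le2\rho$. On $X\cap\{E=r\}$, inequality (8) gives $|\nabla(E^2)|\ge r^2$, and hence
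$$\tilde\xi E\le\rho^{-2}r-\sqrt2\,\rho\,|\nabla E|<0.\tag{10}$$

**Step 3: Conclusion.** Let $\eta=\max_{k\le K}|h_k(y(0))|$. If $\eta^{1/K}>\rho_0$, the theorem follows from $|h|\le1$. Otherwise take any $\rho\in(0,\rho_0]$ with $\rho\ge\eta^{1/K}$. Then $E(y(0))\le2\rho^K<r$.

Let $\tilde y$ be the trajectory of $\tilde\xi$ starting at $y(0)$. By Definition 9 it stays within $2\Lambda\rho\le1/2$ of $y$. So it exists on $[0,T]$ and remains in $X$. By (10) it cannot reach the level $E=r$ from below. Since $|h|\le E$,
$$|h(y(T))|\le E(\tilde y(T))+2\Lambda\rho\le3\Lambda\rho.$$
Taking the infimum over the admissible $\rho$ completes the proof. ∎

### 4.4 A Remez-type inequality for networks

From now on put
$$T_0=d(26c_+B)^{L-1},\quad M=12c_+B,\quad Z=c(d+B+1)+1,\quad\Lambda=2T_0^2e^{2Z},$$
and let $K=K(2N,2N)\le(2N)^{CN}$.

**Lemma 11 (Networks as trajectories).** *Let $u,v\in\mathcal H$. Let $x(t)=x_0+t\zeta/T_0$, $0\le t\le T\le T_0$, be a segment in $[0,1]^d$ with $|\zeta|_\infty\le1$. Let $y(t)\in(-1,1)^{2N}$ list the hidden neurons of both networks at $x(t)$. There are $\xi$ and $h$ of degree at most $2N$ satisfying (6), such that $y$ is a trajectory of $\xi$ of sensitivity at most $\Lambda$ and*
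$$h(y(t))=(u-v)(x(t))/M.$$

*Proof.* For each of the two networks set
$$\xi_0=\zeta/T_0,\qquad\xi_{\ell,i}=(1-y_{\ell,i}^2)\,(W_\ell\xi_{\ell-1})_i\quad(1\le\ell<L).$$
By the chain rule, $y$ is a trajectory of this field, and $\deg\xi_{\ell,i}\le2\ell\le2N$. On the polydisc in (6) we have $|\xi_{\ell,i}|\le26cd\,(26cB)^{\ell-1}/T_0\le1$. Let $h$ be the difference of the two affine output maps, divided by $M$. It is bounded there by $2(5Bc+c)/M\le1$.

To bound the sensitivity, we interpret a perturbation of the dynamics as a drift of the biases. Let $\tilde y(0)=y(0)$ and $\tilde y'=\xi(\tilde y)+\delta$, where $|\delta|_\infty\le\epsilon\le1/(2\Lambda)$. Put $\tilde y_0=x(t)$ and $\delta_0=0$. While $\tilde y\in(-1,1)^{2N}$, define
$$\tilde{\mathbf b}_\ell=\operatorname{artanh}\tilde y_\ell-W_\ell\tilde y_{\ell-1}.$$
Then $\tilde{\mathbf b}_\ell(0)=\mathbf b_\ell$ and, componentwise,
$$\tilde{\mathbf b}_\ell'=\frac{\delta_\ell}{1-\tilde y_\ell^{\,2}}-W_\ell\delta_{\ell-1}.$$

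As long as $|\tilde{\mathbf b}-\mathbf b|_\infty\le1$, we have $|\operatorname{artanh}\tilde y_{\ell,i}|\le Z$. Thus $\tilde y$ stays in a compact subset of $(-1,1)^{2N}$, and $|\tilde{\mathbf b}'|_\infty\le(e^{2Z}+cB)\epsilon$. It follows that
$$|\tilde{\mathbf b}-\mathbf b|_\infty\le2T_0e^{2Z}\epsilon\le1/2.$$
By continuity, this bound holds on the whole time interval.

Finally, $\tilde y(t)$ lists the neurons at the input $x(t)$ when the biases are $\tilde{\mathbf b}(t)$. Since tanh is $1$-Lipschitz,
$$|\tilde y-y|_\infty\le\sum_{i=0}^{L-2}(cB)^i\,|\tilde{\mathbf b}-\mathbf b|_\infty\le\Lambda\epsilon.\qquad∎$$

**Theorem 12 (Remez-type inequality).** *Let $u,v\in\mathcal H$ and $\eta\ge0$. If the set $\{x\in[0,1]^d:|u(x)-v(x)|\le\eta\}$ has volume $V>0$, then*
$$\|u-v\|_{L^\infty}\le M\Lambda K^{CK}\,\frac dV\,\eta^{1/(2K^2)}.$$

*Proof.* Let $g=(u-v)/M\not\equiv0$, and let $|g|$ attain its maximum at $x_*$. With the constant of Theorem 10, put
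$$\chi=\Big(\frac{\|g\|_{L^\infty}}{\Lambda K^{CK}}\Big)^K\in(0,1].$$
We prove that
$$\operatorname{vol}\{|g|\le\eta\}\le55\,dK\chi^{-2}\eta^{1/K}.\tag{11}$$
Since $M\ge1$, the left side is at least $V$, and rearranging gives the theorem. Inequality (11) is trivial for $\eta\ge\chi/2$, so assume $\eta<\chi/2$.

Fix a boundary point $x'$ of the cube, and put $f(t)=g(x_*+t(x'-x_*)/T_0)$ on $[0,T_0]$. Apply Lemma 11 and Theorem 10 to the segment running from the point with parameter $t$ back to $x_*$. Together with (7), this gives, for every $t$,
$$\max_{k\le K}\frac{|f^{(k)}(t)|}{k!}\ge\chi,\qquad\sup_{k\ge0}\frac{|f^{(k)}(t)|}{k!}\le1.$$

Divide $[0,T_0]$ into at most $5KT_0/\chi$ intervals of length at most $\chi/(2K+2)$. On each of them, $|f^{(k)}|/k!\ge\chi/2$ holds throughout for some $k\le K$. Let $\mu$ be the measure of $\{|f|\le\eta\}$ in such an interval.

If $\mu>0$, then $k\ge1$, and this set contains points $t_0<\dots<t_k$ with $t_j-t_i\ge(j-i)\mu/k$. The mean value theorem for divided differences yields
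$$\frac\chi2\le\big|f[t_0,\dots,t_k]\big|\le\eta\Big(\frac k\mu\Big)^k\frac{2^k}{k!}\le\eta\Big(\frac{2e}\mu\Big)^k.$$
Hence $\mu\le2e(2\eta/\chi)^{1/K}\le4e\,\eta^{1/K}/\chi$. Summing over the intervals, $\{|f|\le\eta\}$ occupies a fraction at most $55K\chi^{-2}\eta^{1/K}$ of $[0,T_0]$.

A uniform point of the cube can be written as $x_*+t(x'-x_*)$, where $x'$ is a random boundary point and $t\in[0,1]$ is independent of it, with density $d\,t^{d-1}\le d$. This proves (11). ∎

### 4.5 Completing the proof of the main result

It remains to show that a sublevel set containing all sampling points cannot have very small volume. We use the following form of the Karpinski–Macintyre bound [15], given in [2, Theorem 8.13]. Consider a feedforward network with $W$ parameters and $k$ computation units, with standard sigmoid hidden units and a threshold output unit. On $n\ge W$ inputs it produces at most
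$$2^{(Wk)^2/2}\,(18Wk^2)^{5Wk}\,(en/W)^W\tag{12}$$
output patterns. The same holds for tanh units, by an affine change of the parameters.

**Lemma 13 (Sampling).** *Let $m=2P+1$ and $\beta\in(0,1)$. There is an integer $n$ with $\ln n\le C(PN)^2+\ln(1/\beta)$ such that the following holds with probability at least $1-\beta$ for independent uniform points $x_1,\dots,x_m$. Every set $\{|u-v|\le\eta\}$ with $u,v\in\mathcal H$ and $\eta\ge0$ that contains all these points has volume at least $1/n$.*

*Proof.* Place two networks in parallel, and connect one further input $\nu$ directly to the output. This computes $u(x)-v(x)+\eta\nu$ with $2P$ parameters and $2N+1$ computation units.

On a finite set, we may increase $\eta$ slightly to avoid ties. Membership in $\{|u-v|\le\eta\}$ is then determined by the signs at $\nu=1$ and $\nu=-1$. By (12), applied to $2n$ inputs, these sets have at most $Hn^{2P}$ traces on any $n\ge m$ points, where $H\ge1$ and $\ln H\le C(PN)^2$.

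We now use a double-sampling argument of Vapnik–Chervonenkis type. Let $\pi$ be the probability that some set of volume less than $1/n$ contains $x_1,\dots,x_m$. This event is open, again because $\eta$ can be increased slightly. Draw $n-m$ further points. By Markov's inequality, such a set contains at most one of them with conditional probability at least $1/2$. So, with probability at least $\pi/2$, some trace with at most $m+1$ elements contains the first $m$ points.

Given the unordered set of all $n$ points, the first $m$ form a uniformly random subset. Hence
$$\frac\pi2\le\frac{Hn^{2P}(m+1)}{\binom nm}\le\frac{H(m+1)m^m}{n}.$$
Take $n=\lceil2H(m+1)m^m/\beta\rceil$. ∎

*Proof of Theorem 2.* **The lower bound.** We follow the packing argument of [3, 12]. Put $n=\lceil(4m)^{1/s}\rceil$ and $r=1/(2n)$. Then $r\ge\frac14(4m)^{-1/s}$, which is at least $\tilde c^{-j/2}$ if $C_1\ge4^{B+1}$. Divide $[0,1]^s$ into $n^s\ge4m$ cubes of side $2r$. For each centre $z$, take $\Phi_z$ from Theorem 6. Then $\pm\Phi_z\in\mathcal H$ and
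$$\|\Phi_z\|_{L^p}\ge\mu:=\frac{c\,x_\star}{2}(2\alpha r)^{s/p}.$$

Run a deterministic method $A$ with at most $2m$ samples on the zero function. At least half of the open cubes contain none of the sampling points, projected to the first $s$ coordinates. For the centre $z$ of such a cube, induction over the queries shows that $A$ observes only zeros on $\pm\Phi_z$. Thus $A(\pm\Phi_z)=A(0)$, and the two errors sum to at least $2\mu$. The average error over all centres and signs is therefore at least $\mu/2$.

A randomized method uses at most $2m$ samples with probability at least $1/2$. Its worst-case expected error is thus at least $\mu/4$, which is at least $c\,m^{-1/p}/C_1$ for large $C_1$.

**The upper bound.** On the event of Lemma 13, let $u,v\in\mathcal H$ and $\eta=\max_i|u(x_i)-v(x_i)|$. The set $\{|u-v|\le\eta\}$ has volume at least $1/n$, with $n$ as in that lemma. Theorem 12 gives
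$$\|u-v\|_{L^\infty}\le M\Lambda K^{CK}\,dn\,\eta^{1/R},\qquad R=2K^2.$$
We have $\ln(M\Lambda d)\le CN(cd+d^2)$ and $\ln n\le CN^6d^2+\ln(1/\beta)$. Since $K\le(2N)^{CN}$, this proves (1).

Fix points for which (1) holds with $\beta=1/2$. Given the rounded values of $u$, output any $v\in\mathcal H$ with the same rounded values. Then $\eta\le2^{1-b}$, and (1) bounds the error by $\varepsilon$ under the stated condition on $b$. ∎

*Proof of Theorem 1.* For the first part, take $p=\infty$, $s=d$, $\gamma=1/(8C_1)$, $k=\lceil\gamma L+\log_2B\rceil$ and $j=L-C_1(k+1)$. Then $b\le\tilde c\,2^k$, so Theorem 2(i) applies to $Q_b$. For large $L$ we have $j\ge3L/4$ and $\tilde c^{\,dj/2}/C_1\ge\tilde c^{\,dL/3}$. The error is at least $c/C_1$, which exceeds $\varepsilon_0:=1/(BC_1)$.

The second part follows from Theorem 2(ii), because $N\le BL$ and $c>1/B$. ∎
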